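\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{rmk}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}

\newcommand{\pf}{\noindent\emph{Proof: }}
\newcommand{\QED}{\hfill$\square$}
\newcommand{\CM}{\mathcal{CM}}
\newcommand{\BF}{\mathcal{BF}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\title{A short proof of validity and full-range tail dependence\\ for the FRA1 copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FRA1 copula of Hua (2026) is a two-parameter Archimedean family with an elementary density and full-range dependence in each tail. Its theory rests on two results: complete monotonicity of the generator, and formulas for the tail dependence coefficients and tail orders. In this paper, we give shorter proofs of both, for all parameter values. Complete monotonicity follows from the signs of the imaginary parts of $\cosh$ and $\sinh$ on a half-strip, with no special integral and no approximation of a flow. The tail formulas follow from the identity $\sinh^2=\cosh^2-1$, which determines the elasticity of the generator and replaces the higher-order expansions used before. The argument also verifies directly that both diagonal tail probabilities are regularly varying.
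\end{abstract}

\section{Introduction}
In insurance and finance, one seldom knows in advance whether two risks are asymptotically dependent, so it is useful to have copula families that cover both possibilities in each tail. The GGEE copula of \cite{Hua2017} and the PPPP copula of \cite{Su2017} do so, but their densities must be computed numerically. Recently, \cite{Hua2026} introduced the \emph{full-range Archimedean copula of type I} (FRA1), which has this flexibility together with an elementary density. Proposition~1 of that paper shows that the FRA1 generator is completely monotone, and Proposition~2 identifies the two tails. The goal of the present paper is to simplify the proofs of these two results.

The only earlier proofs that we know are the original ones. For complete monotonicity, \cite{Hua2026} derives a Stieltjes representation from a tabulated integral, writes the main component of the generator as the flow of a differential equation, and proves that an Euler scheme for this flow converges within the complete Bernstein functions. For the tails, the components of the generator are expanded in turn, with separate calculations for the interior and the boundary parameter values. One boundary case needs three terms in powers of an inverse logarithm. The proofs given here have the following features:
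\begin{enumerate}
\item (Directness) Every component of the generator is seen to preserve the upper half-plane. One textbook characterization of Bernstein functions is then enough.
\item (Exactness) The tails are read from elasticities, which multiply under composition. The elasticity of the main component is an explicit algebraic expression, so the component itself is never expanded.
\item (Uniformity) The logarithmic boundary case and the interior cases are covered by the same formulas.
\end{enumerate}

Several of the ideas are borrowed. The generator, its decomposition, and the use of $\arcosh(1+s)$ as a coordinate are from \cite{Hua2026}. That $F^{-1}(F+1)$ is a self-map whenever the image of a univalent $F$ is stable under translation is the classical mechanism behind Koenigs functions; see \cite{Bracci2018}, and \cite{Gumenyuk2022} for semigroups of Bernstein functions. Half-plane arguments are a standard way to recognize Bernstein functions; see \cite{Schilling2012} and, for an example, \cite{Deng2016}. \cite{Charpentier2009} classify Archimedean tails by logarithmic derivatives of the generator, and \cite{Hua2011} study the corresponding tail orders. Our Lemma~\ref{lem:criterion} is a bivariate variant of such criteria, close to Theorems~3.1, 3.3, 4.1 and 4.6 of \cite{Charpentier2009}, and we prove it in full. What is new here is the half-strip argument for the FRA1 generator in Lemma~\ref{lem:Pick} and the use of the exact formula in Eq.~\eqref{eq:EJ}.

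Sections~\ref{sec:FR} and \ref{sec:arch} fix the terminology. Section~\ref{sec:model} defines the copula and states its validity, Section~\ref{sec:dep} states its tail properties, and Section~\ref{sec:conclude} contains final comments. The proofs are in the two appendices, and they use no result of \cite{Hua2026}.

\subsection{Full-range tail dependence}
\label{sec:FR}
A measurable, eventually positive function $f$ is \emph{regularly varying} with index $\rho$ at $0$ or at $\infty$, written $f\in\RV_\rho$, if $f(rt)/f(t)\to r^\rho$ for every $r>0$ as $t$ tends to that endpoint. For a bivariate copula $C$, put $\widehat C(u,v)=u+v-1+C(1-u,1-v)$. The \emph{tail dependence coefficients} $\lambda_L$ and $\lambda_U$ are the limits of $C(u,u)/u$ and $\widehat C(u,u)/u$ as $u\downarrow0$. The \emph{tail orders} $\kappa_L$ and $\kappa_U$ are the indices of regular variation of $C(u,u)$ and $\widehat C(u,u)$ at $0$ \citep{Hua2011}. Informally, a family has full range in a tail if $\kappa$ runs from $2$ down to $1$ and $\lambda$ from $0$ up to $1$.

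\subsection{Archimedean copulas and complete monotonicity}
\label{sec:arch}
We write $f\in\CM$, and call $f$ \emph{completely monotone}, if $f$ is smooth on $(0,\infty)$ and $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. We write $f\in\BF$, and call $f$ a \emph{Bernstein function}, if $f\ge0$ and $f'\in\CM$. By a \emph{generator} we mean a decreasing homeomorphism $\psi:[0,\infty)\to(0,1]$ with $\psi\in\CM$. For any generator, $\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d))$ is a copula in every dimension $d\ge2$ \citep{McNeil2009}. A generator is convex and strictly decreasing, so $\psi'<0$ on $(0,\infty)$.

\section{The FRA1 copula}
\label{sec:model}
For $0\le p\le1$, let
\begin{align}
\Phi_p(x)=\frac{\cosh(px)-1}{p^2}\quad(p>0),\qquad \Phi_0(x)=\frac{x^2}{2},\qquad F_p(s)=\Phi_p(\arcosh(1+s)). \notag
\end{align}
Thus $F_p=\Phi_p\circ\Phi_1^{-1}$ on $[0,\infty)$. With $d_p=F_p^{-1}(1)$ and $0<a\le1$, define
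\begin{align}
T_p(s)&=F_p^{-1}(F_p(s)+1), & S_p(s)&=T_p(s)-d_p, \notag\\
J_p(t)&=1/S_p(1/t),\quad J_p(0)=0, & K_a(t)&=(1+t^a)^{1/a}-1. \notag
\end{align}
Each of $F_p$, $S_p$, $J_p$ and $K_a$ is an increasing homeomorphism of $[0,\infty)$. Also, $T_p(s)>s$ and $J_1(t)=t$. For $\eta,\theta\in[-1,1)$, with $b_\eta=(1-\eta)/\eta^2$ when $\eta>0$, put
\begin{align}
L_\eta(y)=\begin{cases}e^{-y},&\eta\le0,\\ (1+y/b_\eta)^{-b_\eta},&\eta>0,\end{cases}
\qquad G_\eta=L_\eta\circ F_{|\eta|},\qquad
W_\theta=\begin{cases}J_{-\theta},&\theta\le0,\\ J_0\circ K_{1-\theta},&\theta>0.\end{cases} \notag
\end{align}
The FRA1 copula is then given by
\begin{align}
\psi_{\eta,\theta}=G_\eta\circ W_\theta,\qquad
C_{\eta,\theta}(u,v)=\psi_{\eta,\theta}\bigl(\psi_{\eta,\theta}^{-1}(u)+\psi_{\eta,\theta}^{-1}(v)\bigr). \notag
\end{align}

\begin{prop}[\citealp{Hua2026}, Proposition 1]
\label{prop:valid}
For all $\eta,\theta\in[-1,1)$, we have $\psi_{\eta,\theta}\in\CM$, $\psi_{\eta,\theta}(0)=1$ and $\psi_{\eta,\theta}(\infty)=0$. The function $\psi_{\eta,\theta}$ is a generator, so it defines the copula $C_{\eta,\theta}$ and its analogue in every dimension.
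\end{prop}

Appendix~\ref{app:valid} contains the proof. The delicate component is $T_p$, because it involves the convex function $F_p^{-1}$. In the coordinate $\arcosh(1+s)$, however, $T_p$ only moves complex points toward the real axis, and this is all that we need.

\section{Dependence properties}
\label{sec:dep}
The next result shows that $\eta$ alone determines $\lambda_L$ and $\kappa_L$, and that $\theta$ alone determines $\lambda_U$ and $\kappa_U$.

\begin{prop}[\citealp{Hua2026}, Proposition 2]
\label{prop:tails}
For all $\eta,\theta\in[-1,1)$, both tail dependence coefficients and both tail orders of $C_{\eta,\theta}$ exist, and
\begin{align}
\lambda_L&=\begin{cases}0,&\eta\le0,\\ 2^{-(1-\eta)/\eta},&\eta>0,\end{cases} & \kappa_L&=\max\{2^{-\eta},1\}, \notag\\
\lambda_U&=\max\{2-2^{1-\theta},0\}, & \kappa_U&=\max\{1-\theta,1\}. \notag
\end{align}
\end{prop}

Appendix~\ref{app:tails} contains the proof.

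\begin{rmk}\rm
In \cite{Hua2026}, the tail orders are computed as limits of ratios such as $\log C(u,u)/\log u$. The existence of such a limit is, in general, weaker than regular variation. Our proof establishes regular variation itself in every case.
\end{rmk}

\section{Concluding remarks}
\label{sec:conclude}
Both results come from elementary properties of $\Phi_p$. The signs of $\im\Phi_p$ and $\im\Phi_p'$ give complete monotonicity, and the equation $(\Phi_p')^2=\Phi_p(2+p^2\Phi_p)$ gives the tails. Elasticities are effective because the upper diagonal $2q(t)-q(2t)$, with $q=1-\psi$, is a difference whose leading terms cancel when $\theta\le0$. Working with the elasticity of $q$ removes these terms before any estimate is made.

We have not revisited the formulas of \cite{Hua2026} for Kendall's tau, Spearman's rho and Blomqvist's beta. They are general identities for Archimedean copulas, and they apply once Proposition~\ref{prop:valid} is known.

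\appendix

\section{Proof of Proposition \ref{prop:valid}}
\label{app:valid}
Let $\Omega=\mathbb C\setminus(-\infty,0]$. We quote two facts from \cite{Schilling2012}.
\begin{enumerate}
\item[(S1)] Let $f$ be holomorphic on $\Omega$ and nonnegative on $(0,\infty)$, with a finite limit $f(0+)$. If $\im z\cdot\im f(z)\ge0$ on $\Omega$, then $f\in\BF$ (Theorem~6.2).
\item[(S2)] The composition $g\circ f$ of $g\in\CM$ and a positive $f\in\BF$ is in $\CM$ (Theorem~3.7).
\end{enumerate}
Let $\Pk$ be the class of positive functions on $(0,\infty)$ that extend holomorphically to $\Omega$ in such a way that $\im f(z)$ has the same sign as $\im z$. Such a function maps $\Omega$ into $\Omega$, so $\Pk$ is closed under composition.

\begin{lemma}
\label{lem:Pick}
For $0\le p\le1$ and $0<a\le1$, the functions $F_p$, $T_p$, $J_p$ and $K_a$ are in $\Pk$.
\end{lemma}

\pf The function $\Phi_p$ maps
\begin{align}
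D_p=\{x+iy:\ x>0,\ p|y|<\pi\} \notag
\end{align}
conformally onto $\Omega$. For $p=0$, this is the squaring map on the right half-plane. For $p>0$, it is a rescaling of the familiar map $\cosh:D_1\to\mathbb C\setminus(-\infty,1]$, which is $\exp$ followed by $w\mapsto(w+1/w)/2$. Let $A_p:\Omega\to D_p$ be the inverse of $\Phi_p$. On $D_p$, both
\begin{align}
\im\Phi_p(x+iy)=\frac{\sinh(px)\sin(py)}{p^2}\qquad\text{and}\qquad
\im\Phi_p'(x+iy)=\frac{\cosh(px)\sin(py)}{p} \notag
\end{align}
have the sign of $y$; for $p=0$ they are $xy$ and $y$. Hence $\Phi_p$ and $A_p$ preserve the sign of the imaginary part, while $A_p'=1/(\Phi_p'\circ A_p)$ reverses it. Along the segment from $w\in\Omega$ to $w+1$, therefore, $\im A_p$ keeps its sign and has a derivative of the opposite sign, so that
\begin{align}
|\im A_p(w+1)|\le|\im A_p(w)|. \label{eq:inward}
\end{align}

Since $D_1\subset D_p$, we have $F_p=\Phi_p\circ A_1\in\Pk$. For $z\in\Omega$, take $w=F_p(z)$, so that $A_p(w)=A_1(z)\in D_1$. By Eq.~\eqref{eq:inward}, $A_p(w+1)\in D_1$ as well. Thus
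\begin{align}
T_p(z)=\Phi_1\bigl(A_p(F_p(z)+1)\bigr) \notag
\end{align}
is holomorphic on $\Omega$, and each step preserves the sign of the imaginary part. So $T_p\in\Pk$. As $S_p=T_p-d_p$ is positive on $(0,\infty)$, also $S_p\in\Pk$. The map $z\mapsto1/z$ sends $\Omega$ to itself and reverses the sign of the imaginary part; applying it twice gives $J_p\in\Pk$.

Finally, with principal powers, $\im z>0$ implies $0<\arg(1+z^a)<\arg z^a<a\pi$, and so $\im(1+z^a)^{1/a}>0$. The lower half-plane is symmetric, and therefore $K_a\in\Pk$. \QED

\bigskip

\noindent\emph{Proof of Proposition~\ref{prop:valid}:} The function $F_{|\eta|}\circ W_\theta$ is an increasing homeomorphism of $[0,\infty)$. It is in $\Pk$ by Lemma~\ref{lem:Pick}, and hence in $\BF$ by (S1). The function $L_\eta$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,1]$, and its derivatives alternate in sign. By (S2), $\psi_{\eta,\theta}=L_\eta\circ(F_{|\eta|}\circ W_\theta)$ is a generator. \QED

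\section{Proof of Proposition \ref{prop:tails}}
\label{app:tails}
The \emph{elasticity} of a positive $C^1$ function $f$ is $\El f(t)=tf'(t)/f(t)$. It satisfies
\begin{align}
\El(f\circ g)=(\El f\circ g)\cdot\El g,\qquad
\frac{f(rt)}{f(t)}=\exp\int_1^r\El f(vt)\,\frac{dv}{v}. \label{eq:rules}
\end{align}
In particular, $\El f\to\rho\in\mathbb R$ implies $f\in\RV_\rho$. We quote one fact from \cite{Bingham1987}.
\begin{enumerate}
\item[(R)] If $f\in\RV_\rho$, then $f(rt)/f(t)\to r^\rho$ uniformly for $r$ in compact subsets of $(0,\infty)$ (Theorem~1.5.2).
\end{enumerate}
It follows that $f\circ g\in\RV_\rho$ whenever $f\in\RV_\rho$ and $g\in\RV_1$ at the same endpoint, with $g$ tending to that endpoint.

\begin{lemma}
\label{lem:criterion}
Let $C$ be the bivariate copula with generator $\psi$, and put $m_L=-\El\psi$ and $m_U=1-\El(1-\psi)$.
\begin{enumerate}
\item[(a)] If $m_L\in\RV_\rho$ at $\infty$ and $m_L(\infty)=\alpha\in(0,\infty]$, then $\lambda_L=2^{-\alpha}$ and $\kappa_L=2^\rho$.
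\item[(b)] If $m_U\in\RV_\rho$ at $0$ and $m_U(0+)=\alpha\in[0,1)$, then $\lambda_U=2-2^{1-\alpha}$ and $\kappa_U=1+\rho$.
\end{enumerate}
\end{lemma}

\pf (a) Let $\delta(u)=C(u,u)$ and $u=\psi(t)$, so that $\delta(u)=\psi(2t)$. By Eq.~\eqref{eq:rules}, as $t\to\infty$,
\begin{align}
\frac{\delta(u)}{u}=\exp\Bigl(-\int_1^2m_L(vt)\,\frac{dv}{v}\Bigr)\to2^{-\alpha},\qquad
\El\delta(u)=\frac{m_L(2t)}{m_L(t)}\to2^\rho. \notag
\end{align}

(b) Let $q=1-\psi$ and $u=q(t)$, so that $\widehat C(u,u)=2q(t)-q(2t)$. By Eq.~\eqref{eq:rules}, as $t\downarrow0$,
\begin{align}
\frac{\widehat C(u,u)}{u}=2-2\exp\Bigl(-\int_1^2m_U(vt)\,\frac{dv}{v}\Bigr)\to2-2^{1-\alpha}. \notag
\end{align}
If $\alpha>0$, then $\rho=0$ and the limit is positive, so $\kappa_U=1$. If $\alpha=0$, then (R) gives
\begin{align}
\frac{\widehat C(u,u)}{u}\sim2\,m_U(q^{-1}(u))\int_1^2v^{\rho-1}\,dv. \notag
\end{align}
In this case $\El(q^{-1})(u)=1/\El q(t)\to1$, so $q^{-1}\in\RV_1$, and the right side is in $\RV_\rho$. \QED

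\bigskip

\noindent\emph{Proof of Proposition~\ref{prop:tails}:} We collect three properties of $F_p$. First, $(\Phi_p')^2=\Phi_p(2+p^2\Phi_p)$, by $\sinh^2=\cosh^2-1$ if $p>0$ and trivially if $p=0$. Since $F_p=\Phi_p\circ\Phi_1^{-1}$, this gives
\begin{align}
sF_p'(s)=\sqrt{\frac{F_p(s)\,(2+p^2F_p(s))}{1+2/s}},\qquad s>0. \label{eq:key}
\end{align}
Second, $\arcosh(1+s)=\log(2s)+o(1)$ as $s\to\infty$, so
\begin{align}
F_p(s)\sim\frac{(2s)^p}{2p^2}\quad(p>0),\qquad F_0(s)\sim\tfrac12\log^2s. \label{eq:growth}
\end{align}
Thus $F_p\in\RV_p$ at $\infty$ for $0\le p\le1$. Third, $\Phi_p(x)$ and $\Phi_1(x)$ are entire functions of $x^2$, both starting with $x^2/2$. By the inverse function theorem, $F_p$ is analytic at $0$ and $F_p'(0)=1$.

\medskip
\underline{Part I: Elasticity of $W_\theta$.}
\medskip

The definition of $J_p$ gives $\El J_p(t)=\El S_p(1/t)$. On $[0,\infty)$ we have $S_p'=F_p'/(F_p'\circ T_p)$, which is continuous and positive, and $S_p(0)=0$. Hence $\El J_p(\infty)=\El S_p(0+)=1$. Also,
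\begin{align}
\El K_a(t)=\frac{t^a}{1+t^a}\cdot\frac{1+K_a(t)}{K_a(t)} \notag
\end{align}
tends to $1$ at $\infty$, and to $a$ at $0$ because $K_a(t)\sim t^a/a$ there. By Eq.~\eqref{eq:rules},
\begin{align}
\El W_\theta(\infty)=1,\qquad -1\le\theta<1. \label{eq:Winf}
\end{align}

To study $J_p$ at $0$, write $s=1/t$, $T=T_p(s)$ and $y=F_p(s)$, so that $F_p(T)=y+1$. Applying Eq.~\eqref{eq:key} at $s$ and at $T$, we obtain the exact formula
\begin{align}
\El J_p(t)=\frac{T}{T-d_p}\cdot\frac{sF_p'(s)}{TF_p'(T)}
=\frac{T}{T-d_p}\,\sqrt{\frac{1+2/T}{1+2/s}}\;\sqrt{\frac{y}{y+1}\cdot\frac{2+p^2y}{2+p^2(y+1)}}. \label{eq:EJ}
\end{align}
Let $t\downarrow0$. Since $T>1/t$, the first two factors on the right are $1+O(t)$, and $J_p(t)=1/(T-d_p)=O(t)$. The last factor is $1-c_p/y+O(y^{-2})$, where $c_0=1/2$ and $c_p=1$ for $p>0$. If $p<1$, then $t=o(1/y)$ by Eq.~\eqref{eq:growth}. Therefore, for $0\le p<1$,
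\begin{align}
1-\El J_p(t)\sim\frac{c_p}{F_p(1/t)},\qquad J_p(t)=o\Bigl(\frac1{F_p(1/t)}\Bigr),\qquad t\downarrow0. \label{eq:Jzero}
\end{align}

\medskip
\underline{Part II: Lower tail.}
\medskip

We have $-\El G_\eta(s)=sF_{-\eta}'(s)$ for $\eta\le0$, and $-\El G_\eta(s)=sF_\eta'(s)/(1+F_\eta(s)/b_\eta)$ for $\eta>0$. So Eqs.~\eqref{eq:key} and \eqref{eq:growth} give, as $s\to\infty$,
\begin{align}
-\El G_\eta(s)\sim\begin{cases}|\eta|\,F_{|\eta|}(s),&\eta<0,\\ \log s,&\eta=0,\\ \eta b_\eta=(1-\eta)/\eta,&\eta>0.\end{cases} \notag
\end{align}
By Eqs.~\eqref{eq:rules} and \eqref{eq:Winf}, $m_L(t)\sim-\El G_\eta(W_\theta(t))$ and $W_\theta\in\RV_1$ at $\infty$. Hence Lemma~\ref{lem:criterion}(a) applies with $(\alpha,\rho)=(\infty,-\eta)$ if $\eta\le0$, and with $(\alpha,\rho)=((1-\eta)/\eta,0)$ if $\eta>0$. This gives the stated $\lambda_L$ and $\kappa_L$.

\medskip
\underline{Part III: Upper tail.}
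\medskip

The function $G_\eta=L_\eta\circ F_{|\eta|}$ is analytic at $0$, with $G_\eta(0)=1$ and $G_\eta'(0)=-1$. By Lemma~\ref{lem:Pick} and (S1), $F_{|\eta|}$ is concave, so
\begin{align}
2\gamma:=G_\eta''(0)=L_\eta''(0)-F_{|\eta|}''(0)>0. \notag
\end{align}
Thus $\El(1-G_\eta)(w)=1-\gamma w+O(w^2)$ as $w\downarrow0$, and Eq.~\eqref{eq:rules} gives
\begin{align}
m_U(t)=1-\bigl(1-\gamma W_\theta(t)+O(W_\theta(t)^2)\bigr)\,\El W_\theta(t),\qquad t\downarrow0. \notag
\end{align}

\underline{If $\theta=-1$}, then $W_\theta(t)=t$, so $m_U(t)\sim\gamma t$.

\underline{If $-1<\theta\le0$}, then $W_\theta=J_p$ with $p=-\theta$, so $m_U(t)\sim c_p/F_p(1/t)$ by Eq.~\eqref{eq:Jzero}. This tends to $0$ and is in $\RV_p$ at $0$.

\underline{If $0<\theta<1$}, then $\El W_\theta=(\El J_0\circ K_{1-\theta})\cdot\El K_{1-\theta}\to1-\theta$ by Part~I, so $m_U(t)\to\theta$.

\medskip

Hence Lemma~\ref{lem:criterion}(b) applies with $(\alpha,\rho)=(0,-\theta)$ if $\theta\le0$, and with $(\alpha,\rho)=(\theta,0)$ if $\theta>0$. This gives the stated $\lambda_U$ and $\kappa_U$. \QED

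\end{document}
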